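\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\mathcal{M}}

\begin{document}

\title{Extremal rates of periodically driven Poisson processes with fixed dead-time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The time-averaged rate of a refractory neuron or a particle detector depends on how its input is distributed in time. For the Poisson process with a fixed, non-extending dead-time $d$, we determine the exact range of the steady-state mean rate over all non-negative inputs with period $1/f$ and mean $\lambda_0$, without constraints on peak rate or bandwidth. Each end of the range is attained by constant input or by a train of equal, equidistant pulses that repeats at a harmonic of $f$. The worst harmonic is explicit and independent of the input strength. The best one is selected by rational approximation of $fd$ from above. Modulation can outperform constant input if and only if $2fd$ is not an integer, and the maximal rate drops discontinuously at every reduced fraction $fd=p/q$ with $p\ln q\le\lambda_0d$. We also solve the problem for input confined to a regular grid of time slots, where both extremes are attained by equal pulses spread as evenly as the grid permits. The rate is neither concave nor convex in the input. The proof rests instead on a rigidity property of the local extrema of ratios of products of linear forms.
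\end{abstract}

\maketitle

\section{Introduction}

A nerve cell that has just fired and a photon counter that has just clicked are both unavailable for some time, and input that arrives meanwhile is wasted. The simplest model of this situation is the Poisson process with dead-time (PPD). An active component emits events at an input rate $\lambda(t)$, and after each event it is silent for a fixed duration $d$. A constant input $\lambda_0$ yields the output rate $\nu_0=\lambda_0/(1+\lambda_0d)$. Deger, Helias, Cardanobile, Atay and Rotter \cite{Deger10} described ensembles of PPDs by their active fraction and derived the steady-state response to periodic input. For a cosine of frequency $f$ they found that even the time average $\bar\nu$ of the output depends on $f$, with resonances a little below the multiples of $1/d$. The cosine, however, is only one way to spend a given amount of input. Here we ask how large and how small $\bar\nu$ can be if only the frequency $f$ and the mean $\lambda_0$ are prescribed.

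For a given input the mean rate is well understood. Counting losses for pulsed sources are a classical subject \cite{Westcott48,Cormack62,Bateman00}, and a general periodic input can be treated by a Markov chain of event phases \cite{Rapp19}. Recent work optimizes the gating of the detector for a given input \cite{Jorgensen26}. The comparison of different inputs with equal mean has mainly been studied in queueing and control theory. Ross conjectured that non-stationary arrivals increase the losses of a finite queue \cite{Ross78}, and Heyman gave a counterexample \cite{Heyman82}. For the dynamics that corresponds to an exponentially distributed dead-time, Katriel proved that constant input is optimal \cite{Katriel19}. Massas and Margaliot recently proved the same for the ribosome flow model \cite{Massas26}. These results concern the sign of the so-called gain of entrainment. For the PPD the gain takes both signs, and to our knowledge its extreme values at a given frequency have not been determined.

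We show that for fixed dead-time, and with no limit on peak rate or bandwidth, the largest mean rate is
\begin{equation}
\bar\nu_{\max}=\sup_{q=1,2,\ldots}\;
\frac{qf}{\lfloor qfd\rfloor+\bigl(1-e^{-\lambda_0/(qf)}\bigr)^{-1}},
\label{eq:intro}
\end{equation}
and we obtain the smallest one in closed form. The optimization over waveforms thus reduces to the choice of one integer, the number $q$ of equal and equidistant pulses per period. This does not follow from an averaging argument, because the rate is neither concave nor convex in the input. The functional to be optimized is a logarithmic relative of the cyclic sums of Shapiro and Diananda, whose minimizers are known to break the cyclic symmetry \cite{Sadov16,Sheremet26}.

In Section~\ref{sec:mean} we express the mean input in terms of the output, and in Section~\ref{sec:pulse} we recall the response to a pulse train. Section~\ref{sec:slots} solves the extremal problem in discrete time and contains the main argument. We pass to arbitrary periodic input in Section~\ref{sec:general}. Finally, Section~\ref{sec:freq} describes how the maximal rate depends on frequency.

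\section{Mean rate of an ensemble of PPDs\label{sec:mean}}

We measure time in units of the period $1/f$ and write
\[
\alpha=fd>0,\qquad M=\lambda_0/f>0,\qquad N=\bar\nu/f .
\]
An input is any locally integrable function $\lambda\ge0$ with $\lambda(t+1)=\lambda(t)$ and $\int_0^1\lambda\,dt=M$. Its minimal period may be shorter than $1$. The active fraction $A(t)$ and the output rate $\nu(t)$ obey the conservation law \cite{Wilson72,Deger10}
\begin{equation}
A(t)+\int_{t-\alpha}^{t}\nu(s)\,ds=1,\qquad \nu(t)=\lambda(t)A(t).
\label{eq:norm}
\end{equation}

Equation \eqref{eq:norm} has exactly one non-negative periodic solution. To see this, drive a component by a Poisson stream of rate $\lambda(t)$ and discard the arrivals that fall into a dead-time. If there is no arrival in $(t-\alpha,t]$, the component is active at $t$, whatever happened earlier. Such gaps recur almost surely. Hence the process has a unique version on the whole time axis, this version is periodic in law, and every initial state converges to it. Conversely, a non-negative periodic solution of \eqref{eq:norm} defines an initial state, which is active with probability $A(0)$ and has age density $\nu(-s)$ for $0<s<\alpha$. The evolution of this state is determined by \eqref{eq:norm}, so it is periodic and must be the steady state.

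The same construction gives
\begin{equation}
A(t)\ge\exp\Bigl(-\int_{t-\alpha}^t\lambda(s)\,ds\Bigr)\ge e^{-\lceil\alpha\rceil M}.
\label{eq:Apos}
\end{equation}
Thus $A$ is continuous and positive, and the numbers of input and output events per period are
\begin{equation}
M=\int_0^1\frac{\nu(t)}{1-\int_{t-\alpha}^t\nu(s)\,ds}\,dt,
\qquad N=\int_0^1\nu(t)\,dt>0.
\label{eq:inverse}
\end{equation}
We will regard the output as the free variable and $M$ as its cost. It is convenient to state results for the mean inter-event interval $1/N$. Constant input gives $1/N=\alpha+1/M$. If $\alpha$ is an integer, then $A=1-\alpha N$ is constant and every input gives this value \cite{Deger10}.

Averaging \eqref{eq:Apos} and using Jensen's inequality yields the elementary bound
\begin{equation}
\bar\nu d\le1-e^{-\lambda_0d},
\label{eq:crude}
\end{equation}
which does not involve the frequency.

\section{Solutions for a pulse train\label{sec:pulse}}

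Let $p,q\ge1$ be integers with
\begin{equation}
\frac{p-1}{q}<\alpha<\frac pq .
\label{eq:window}
\end{equation}
By a $q$-pulse train we mean an input of period $1/q$ that vanishes outside the intervals $[i/q,\,i/q+\epsilon]$, $i\in\mathbb Z$, where
$0<\epsilon\le\min\{p/q-\alpha,\;\alpha-(p-1)/q\}$.
Each pulse has the integral $M/q$. Its shape is arbitrary and may be smooth.

By uniqueness the steady state also has period $1/q$, so each pulse produces the output $n=N/q$. For $t\in[0,\epsilon]$ the time $t-\alpha$ lies between the pulses $-p$ and $-(p-1)$. Therefore $\dot A=-\lambda A$ on this interval, with $A(0)=1-(p-1)n$ and $A(\epsilon)=1-pn$. It follows that
\begin{equation}
\frac Mq=\ln\frac{1-(p-1)n}{1-pn},
\label{eq:uniform}
\end{equation}
or equivalently
\begin{equation}
\frac1N=\tau_{p,q}:=\frac pq+B_q,\qquad B_q:=\frac{1}{q\,(e^{M/q}-1)} .
\label{eq:tau}
\end{equation}
This is the known counting formula for a pulsed source \cite{Cormack62,Bateman00}. The term $p/q$ is the dead-time rounded up to the next pulse, and $B_q$ is the mean additional delay caused by pulses that fail to elicit an event. We use the notation $\tau_{p,q}$ for all $p,q\ge1$, whether or not \eqref{eq:window} holds.

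With $y=M/q$ we have
\[
B_q=\frac1M\,\frac{y}{e^y-1},\qquad
H_q:=B_q+\frac1{2q}=\frac1M\,\frac y2\coth\frac y2 .
\]
Hence $B_q$ increases strictly to $1/M$, and $H_q$ decreases strictly to $1/M$, as $q\to\infty$. From $z\coth z\le1+z^2/3$ and $\sinh z\ge z$ we obtain
\begin{equation}
\frac1M<H_q\le\frac1M+\frac{M}{12q^2}
\label{eq:H}
\end{equation}
and, uniformly in $p$ and $q$,
\begin{equation}
\Bigl|\frac{\partial\tau_{p,q}}{\partial M}\Bigr|
=\frac{1}{[2q\sinh(M/2q)]^2}\le\frac1{M^2}.
\label{eq:lip}
\end{equation}
A larger $q$ may permit a closer fit of $p/q$ to the dead-time, but it also makes the pulses weaker and less reliable. As we will show, this trade-off determines the optimum among all waveforms.

\section{Extremal input in discrete time\label{sec:slots}}

Suppose now that the input is confined to $q$ instantaneous slots per period, like the bunches of a storage ring. Slot $i$ carries the input $m_i=m_{i+q}\ge0$, with $\sum_{i=1}^qm_i=M$. An active component fires in slot $i$ with probability $1-e^{-m_i}$ and then misses the next $p-1$ slots, where $p\ge1$. In this section we prove the following result.

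\medskip\noindent
\emph{For all integers $p,q\ge1$ and all $M>0$, the extreme values of the mean interval over the inputs $(m_i)$ are}
\begin{align}
\min\frac1N&=\min_{1\le r\le q}\tau_{\lceil pr/q\rceil,\,r},
\label{eq:slotmin}\\
\max\frac1N&=\max_{1\le r\le q}\tau_{\lfloor(p-1)r/q\rfloor+1,\,r}.
\label{eq:slotmax}
\end{align}
\emph{In either case, if $r$ attains the extremum on the right, an extremal input puts $M/r$ into each of the slots $\lceil jq/r\rceil$, $j=1,\ldots,r$, and nothing into the others.}
\medskip

Let $n_i$ be the steady-state probability of an event in slot $i$. We write $n_i=x_i-x_{i-1}$ and call $x$ a pattern. Thus a pattern is a non-decreasing sequence with $x_{i+q}=x_i+N$ and $N>0$, defined up to an additive constant. The active fractions just before and just after slot $i$ are
\[
a_i=1-(x_{i-1}-x_{i-p}),\qquad b_i=a_i-n_i=1-(x_i-x_{i-p}),
\]
and they satisfy $b_i=e^{-m_i}a_i$; compare Corollary 3.2 of \cite{Jorgensen26}. By the argument of Section~\ref{sec:mean}, non-zero inputs correspond one-to-one to patterns with all $b_i>0$, through $m_i=\ln(a_i/b_i)$.

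Put $g(s)=1/(1-s)$ for $s<1$ and $g(s)=\infty$ for $s\ge1$. We define the cost of any pattern by
\begin{equation}
\cost_{p,q}(x)=\sum_{i=1}^q\int_{x_{i-1}}^{x_i}g(u-x_{i-p})\,du .
\label{eq:cost}
\end{equation}
If all $b_i>0$, this equals $\sum_i\ln(a_i/b_i)$, the total input. Since $b_i\ge b_{i-1}$ whenever $n_i=0$, the smallest $b_i$ occurs in a slot with $n_i>0$. Hence the cost is infinite if some $b_i\le0$. For the same reason $\cost_{p,q}(sx)$ increases continuously and strictly from $0$ to $\infty$ as $s$ grows from $0$ to $1/\max_i(x_i-x_{i-p})$. Every pattern can therefore be \emph{rescaled} to cost $M$. Rescaling increases $N$ if the cost was below $M$, and decreases $N$ if it was above.

At cost $M$ we have
\begin{equation}
b_i\ge e^{-pM},
\label{eq:bpos}
\end{equation}
because $b_i$ is the probability of no output in $p$ consecutive slots, which is at least the probability of no input there. The vectors $n$ of cost $M$ thus form a level set of a continuous function on the compact polytope $\{n_i\ge0,\ b_i\ge e^{-pM}\}$. In particular, $N$ attains its maximum and its minimum at cost $M$.

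To identify the extremal patterns we need two facts. The first takes the place of convexity.

\medskip\noindent
(A) \emph{Let $L$ be a $q$-dimensional linear subspace of $\mathbb R^q\times\mathbb R^q$, let $L_+$ be the set of its points with positive coordinates, and let $\Phi(a,b)=\sum_i\ln(a_i/b_i)$. If two distinct points are both local minima of $\Phi$ on $L_+$, or both local maxima, then $\Phi$ is constant on the part of the line through them that lies in $L_+$.}
\medskip

Exchanging $a$ and $b$ turns maxima into minima, so we consider minima. At a local minimum $(a,b)$, the first and second derivatives in a direction $(u,v)\in L$ give
\begin{equation}
\sum_i\frac{u_i}{a_i}=\sum_i\frac{v_i}{b_i},\qquad
\sum_i\frac{u_i^2}{a_i^2}\le\sum_i\frac{v_i^2}{b_i^2}.
\label{eq:deriv}
\end{equation}
Rescaling the $2q$ coordinates changes $\Phi$ by a constant. We may therefore take the first minimum to be $(\mathbf 1,\mathbf 1)$, and we call the second $(X,Y)$. By \eqref{eq:deriv}, $v=0$ implies $u=0$. Since $\dim L=q$, there is a square matrix $K$ with $L=\{(Kv,v):v\in\mathbb R^q\}$. Let
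\[
S=\operatorname{diag}(X)^{-1}K\operatorname{diag}(Y).
\]
The inequality in \eqref{eq:deriv}, applied at the two minima, says that $\|K\|\le1$ and $\|S\|\le1$ in the Euclidean operator norm.

We claim that, with powers taken componentwise,
\begin{equation}
SY^k=X^k,\qquad K^{\mathsf T}X^k=Y^k\qquad(k=0,1,2,\ldots).
\label{eq:powers}
\end{equation}
For $k=0$ the first relation is $KY=X$, and the second is the equality in \eqref{eq:deriv} at $(\mathbf 1,\mathbf 1)$. If \eqref{eq:powers} holds for $k$, the definition of $S$ gives
\[
KY^{k+1}=X^{k+1},\qquad S^{\mathsf T}X^{k+1}=Y^{k+1}.
\]
Both matrices have norm at most one, so $\|X^{k+1}\|=\|Y^{k+1}\|$. Now $\|C\|\le1$ and $\|Cw\|=\|w\|$ imply $C^{\mathsf T}Cw=w$, because $I-C^{\mathsf T}C$ is positive semidefinite. Taking $C=K$ and $C=S^{\mathsf T}$ yields \eqref{eq:powers} for $k+1$.

In particular $\sum_iX_i^{2k}=\sum_iY_i^{2k}$ for all $k$, so the positive vector $X$ is a permutation of $Y$. Then $\mathbf 1+t(X-\mathbf 1)$ is a permutation of $\mathbf 1+t(Y-\mathbf 1)$ for every $t$, and $\Phi$ vanishes along the line. This proves (A). For a matrix $K$ with positive entries the statement reduces to the uniqueness of the doubly stochastic scaling \cite{Sinkhorn64}. Here the entries may have either sign.

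The second fact removes empty slots. It restricts a monotone circle map to its periodic points, a device also used for extremal rotation numbers \cite{Calegari11} and for cyclic graphs \cite{Adamaszek17}.

\medskip\noindent
(B) \emph{Let $x$ be a pattern with some $n_i=0$. There are patterns $x'$ and $x''$ with the same $N$ and with $q',q''<q$ slots, and there are integers $p',p''\ge1$, such that}
\begin{align}
\frac{p'}{q'}&\ge\frac pq, &\cost_{p',q'}(x')&\le\cost_{p,q}(x),
\label{eq:B1}\\
\frac{p''-1}{q''}&\le\frac{p-1}{q}, &\cost_{p'',q''}(x'')&\ge\cost_{p,q}(x).
\label{eq:B2}
\end{align}

The set $V=\{x_i:i\in\mathbb Z\}$ has fewer than $q$ points modulo $N$. Define $\phi(u)=x_{i-p}$ for $x_{i-1}<u\le x_i$. This map is non-decreasing, takes values in $V$, and satisfies
\[
\phi(u+N)=\phi(u)+N,\qquad \phi(x_i)\le x_{i-p},\qquad
\cost_{p,q}(x)=\int_0^Ng(u-\phi(u))\,du .
\]
The non-empty periodic sets $V\supseteq\phi(V)\supseteq\phi^2(V)\supseteq\cdots$ stabilize at a set $W$. Modulo $N$, the map $\phi$ is a surjection of a finite set onto itself, so it is an increasing bijection of $W$. List $W$ in increasing order as $(x'_j)$, with $x'_{j+q'}=x'_j+N$ and $q'<q$. Then $\phi(x'_j)=x'_{j-p'}$ for some integer $p'$.

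If $x'_0=x_i$, iteration gives $x'_{-kp'}\le x_{i-kp}$. Dividing by $k$ and letting $k\to\infty$ shows that $p'/q'\ge p/q$. On $(x'_{j-1},x'_j]$ we have $\phi(u)\le\phi(x'_j)=x'_{j-p'}$. Since $g$ is non-decreasing, integration gives \eqref{eq:B1}.

For \eqref{eq:B2} we use the right-continuous version, $\psi(u)=x_{i-p}$ for $x_{i-1}\le u<x_i$. It represents the same cost and satisfies $x_{i-(p-1)}\le\psi(x_i)\le x_i$. The same construction yields a pattern $x''$ with $q''<q$ and $\psi(x''_j)=x''_{j-l}$, where $0\le l/q''\le(p-1)/q$. On $[x''_{j-1},x''_j)$ we have $\psi(u)\ge x''_{j-1-l}$. This is \eqref{eq:B2} with $p''=l+1$, and (B) is proved.

We now combine the two facts. Let $n$ maximize $N$ at cost $M$, and suppose that the $n_i$ are all positive but not all equal. By rescaling, $n$ minimizes the cost among the patterns with the same $N$. For $w\in\mathbb R^q$, extended periodically, put
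\[
a_i(w)=\frac1N\sum_{j=1}^qw_j-\sum_{j=1}^{p-1}w_{i-j},\qquad b_i(w)=a_i(w)-w_i .
\]
The linear map $w\mapsto(a(w),b(w))$ is injective, so its image $L$ has dimension $q$. For patterns with total $N$ and finite cost, $\Phi$ equals the cost. Moreover, $\Phi$ is unchanged when $w$ is multiplied by a positive number. Hence $n$ gives a local minimum of $\Phi$ on $L_+$. So does its cyclic shift $\tilde n\ne n$.

Consider $n(t)=n+t(\tilde n-n)$ up to the first $t^*>0$ at which a component vanishes. Such a $t^*$ exists, because the components of $\tilde n-n$ sum to zero. As long as the $b_i$ are positive, so are the $a_i$, and the cost equals $M$ by (A). But then \eqref{eq:bpos} holds, so no $b_i$ can reach zero on $[0,t^*]$. Thus $n(t^*)$ has cost $M$ and the same $N$, and it has an empty slot. If $n$ minimizes $N$, the same argument applies with local maxima of $\Phi$. We conclude that \emph{each extremum is attained by the uniform pattern or by a pattern with an empty slot.}

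We can now show by induction on $q$, for all $p$ at once, that every pattern of cost $M$ satisfies
\begin{equation}
\tau_{p',q'}\le\frac1N\le\tau_{p'',q''}
\quad\text{for some}\quad q',q''\le q,\quad
\frac{p'}{q'}\ge\frac pq,\quad \frac{p''-1}{q''}\le\frac{p-1}q .
\label{eq:induction}
\end{equation}
It suffices to check the first inequality for one maximizer of $N$ and the second for one minimizer. The uniform pattern obeys \eqref{eq:uniform}, so it has $1/N=\tau_{p,q}$. This also settles $q=1$. If a maximizer has an empty slot, we replace it by $x'$ from \eqref{eq:B1} and rescale to cost $M$. This does not decrease $N$, and the induction hypothesis applies. If a minimizer has an empty slot, we use $x''$ from \eqref{eq:B2}, for which rescaling does not increase $N$. This proves \eqref{eq:induction}. Since $\tau_{p,q}$ increases with $p$, the right-hand sides of \eqref{eq:slotmin} and \eqref{eq:slotmax} are lower and upper bounds for $1/N$.

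It remains to attain these bounds. Let $\tau_{k,r}$ be the extremal term in \eqref{eq:slotmin} or \eqref{eq:slotmax}, and set
\[
N=1/\tau_{k,r},\qquad x_i=\frac Nr\Bigl\lfloor\frac{ir}{q}\Bigr\rfloor .
\]
The occupied slots are $\lceil jq/r\rceil$, each with output $N/r$. In the case \eqref{eq:slotmin} we have $x_i-x_{i-p}\le kN/r$, so each occupied slot contributes at most $M/r$ to \eqref{eq:cost}. In the case \eqref{eq:slotmax} we have $x_{i-1}-x_{i-p}\ge(k-1)N/r$, so each contributes at least $M/r$. If any contribution differed from $M/r$, rescaling to cost $M$ would violate the bound just proved. Hence every occupied slot carries the input $M/r$, which completes the proof.

For example, with $q=8$, $p=3$ and $M=5$, the highest rate is obtained by putting one unit of input into each of the slots $2,4,5,7,8$. For $q=4$ and $p=2$, the uniform input lies strictly between the inputs with two opposite pulses and with one pulse, since $\tau_{1,2}<\tau_{2,4}<\tau_{1,1}$. It is the average of the shifts of either of them, so $N$ is neither concave nor convex in the input. Evenly spread binary sequences are also known to be optimal in admission control \cite{Hajek85}. In the present problem the number of pulses and their strengths are free as well.

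\section{Transmission of arbitrary periodic input\label{sec:general}}

We return to continuous time and define
\begin{equation}
\tau_-=\inf_{p/q>\alpha}\tau_{p,q}
=\inf_{q\ge1}\Bigl(\frac{\lfloor q\alpha\rfloor+1}{q}+B_q\Bigr).
\label{eq:tauminus}
\end{equation}
For non-integer $\alpha$, let $q_0\ge1$ be the largest integer with $q_0(\lceil\alpha\rceil-\alpha)<1$, and put
\begin{equation}
\tau_+=\lceil\alpha\rceil+B_{q_0}.
\label{eq:tauplus}
\end{equation}
For integer $\alpha$ put $\tau_+=\alpha+1/M$. Our main result is the following.

\medskip\noindent
\emph{For a PPD with fixed dead-time $d>0$, the steady-state mean rates produced by non-negative, locally integrable inputs with period $1/f$ and mean $\lambda_0>0$ fill exactly the interval}
\begin{equation}
\bar\nu_{\min}=\frac{f}{\tau_+}\;\le\;\bar\nu\;\le\;\frac{f}{\tau_-}=\bar\nu_{\max}.
\label{eq:main}
\end{equation}
\emph{If $2fd$ is an integer, then $\bar\nu_{\max}=\nu_0$. Otherwise $\bar\nu_{\max}>\nu_0$, the infimum in \eqref{eq:tauminus} is attained at some $q$, and the $q$-pulse trains are optimal. If $fd$ is not an integer, then $\bar\nu_{\min}$ is attained by the $q_0$-pulse trains.}
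\medskip

The upper end of \eqref{eq:main} is the formula \eqref{eq:intro}. To prove the bounds, we take any input with steady state $A$, $\nu$ and sample its cumulative output,
\[
x_i=\int_0^{i/q}\nu(t)\,dt .
\]
This is a pattern with $q$ slots and the same $N$. Choose $p$ with $|p/q-\alpha|\le1/q$. The cumulative output is uniformly continuous. By \eqref{eq:norm}, the numbers $a_i$ and $b_i$ therefore differ from $A(t)$ on $[(i-1)/q,\,i/q]$ by an amount that tends to zero, uniformly in $i$, as $q\to\infty$. By \eqref{eq:Apos} they are bounded away from zero for large $q$. Since $n_i/a_i\le\ln(a_i/b_i)\le n_i/b_i$, Eq.~\eqref{eq:inverse} gives
\[
M_q:=\cost_{p,q}(x)\longrightarrow\int_0^1\frac{\nu(t)}{A(t)}\,dt=M .
\]

We apply \eqref{eq:induction} at cost $M_q$. For the first inequality we choose $p=\lfloor q\alpha\rfloor+1$, so that $p'/q'>\alpha$. For the second we choose $p=\lceil q\alpha\rceil$, so that $(p''-1)/q''<\alpha$. The uniform estimate \eqref{eq:lip} permits the limit $M_q\to M$, and we obtain
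\begin{equation}
\tau_-\le\frac1N\le\sup_{(p-1)/q<\alpha}\tau_{p,q}.
\label{eq:bounds}
\end{equation}

Next we show that $\tau_-$ is attained. The sequence in \eqref{eq:tauminus} converges to $\alpha+1/M$, and
\begin{equation}
\tau_{p,q}=\frac{p-\frac12}{q}+H_q .
\label{eq:centered}
\end{equation}
If $2\alpha$ is an integer, then $p>q\alpha$ implies $p-\frac12\ge q\alpha$. By \eqref{eq:H} every term then exceeds $\alpha+1/M$. Hence $\tau_-=\alpha+1/M$, the value for constant input.

If $2\alpha$ is not an integer, then $\alpha$ is irrational or has a denominator of at least $3$. In both cases the fractional part of $q\alpha$ is at least $2/3$ for infinitely many $q$. For these $q$ and $p=\lfloor q\alpha\rfloor+1$,
\[
\tau_{p,q}\le\alpha+\frac1M-\frac1{6q}+\frac{M}{12q^2},
\]
which is below $\alpha+1/M$ once $q>M/2$. Thus $\tau_-<\alpha+1/M$, and the infimum is attained at a finite $q$. For this $q$ the number $q\alpha$ is not an integer, since otherwise \eqref{eq:centered} would exceed $\alpha+1/M$. So \eqref{eq:window} holds, and a $q$-pulse train has $1/N=\tau_-$.

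We now evaluate the supremum in \eqref{eq:bounds}. Integer $\alpha$ was settled in Section~\ref{sec:mean}, so let $k=\lceil\alpha\rceil$ and $\delta=k-\alpha>0$. With $p=kq-j$, the condition $(p-1)/q<\alpha$ reads $j+1>q\delta$. In particular $j\ge0$. For $q\le q_0$ this gives
\[
\tau_{p,q}\le k+B_q\le k+B_{q_0}.
\]
For $q>q_0$ we use $\delta\ge1/(q_0+1)$. It implies $q<(j+1)(q_0+1)$ and hence $q\le(j+1)q_0+j\le(2j+1)q_0$. By \eqref{eq:centered},
\[
\tau_{p,q}=k-\frac{2j+1}{2q}+H_q\le k-\frac1{2q_0}+H_{q_0}=k+B_{q_0}.
\]
The pair $(p,q)=(kq_0,q_0)$ gives equality and satisfies \eqref{eq:window}. The supremum is therefore $\tau_+$, and a $q_0$-pulse train attains it.

Finally, we join two bounded extremal inputs by a straight segment. Along it the functions $A$ are uniformly bounded and, by \eqref{eq:norm}, uniformly Lipschitz. Any uniform limit of them solves \eqref{eq:norm} for the limiting input, so it is the unique steady state of that input. By the Arzel\`a--Ascoli theorem $N$ is thus continuous along the segment, and it takes all intermediate values. This completes the proof of \eqref{eq:main}.

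The same continuity allows us to mix a small amount of a strictly positive, cosine-modulated input into an extremal one. The bounds \eqref{eq:main} therefore remain the infimum and the supremum if inputs are required to be smooth, strictly positive, and of minimal period $1/f$.

\section{Dependence on the modulation frequency\label{sec:freq}}

We now fix $\lambda_0$ and $d$ and vary $f$. The maximal rate has resonances at rational values of $fd$.

\medskip\noindent
\emph{Let $p/q$ be a reduced fraction with}
\begin{equation}
p\ln q\le\lambda_0d .
\label{eq:jump}
\end{equation}
\emph{Then the $q$-pulse trains are optimal for all $fd$ in some interval immediately below $p/q$, and $\bar\nu_{\max}$ drops discontinuously at $fd=p/q$.}
\medskip

Let $M$ first have its value at $\alpha=p/q$. Then \eqref{eq:jump} reads $e^{M/q}\ge q$, which for $q>1$ means $B_q\le1/[q(q-1)]$. Take $\alpha$ close to $p/q$, and let $(p',q')\ne(p,q)$ be any pair with $p'/q'>\alpha$. If $q'>q$, then
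\[
\tau_{p',q'}>\alpha+B_{q+1}\ge\tau_{p,q}+\tfrac12(B_{q+1}-B_q).
\]
If $q'\le q$, then $p'/q'>p/q$, because fractions with bounded denominator are isolated and $p/q$ is reduced. For $q'=q$ this gives $\tau_{p',q'}\ge\tau_{p,q}+1/q$. For $q'<q$ it gives
\[
\tau_{p',q'}\ge\frac pq+\frac1{q(q-1)}+B_1\ge\tau_{p,q}+B_1 .
\]
All competitors thus exceed $\tau_{p,q}$ by a common positive margin. By \eqref{eq:lip}, a margin persists when $M=\lambda_0/f$ varies slightly. The pair $(p,q)$ enters \eqref{eq:tauminus} exactly when $\alpha<p/q$, which proves both assertions.

Every rational value of $fd$ therefore becomes a discontinuity when the input is strong enough. At a given strength, however, only finitely many harmonics are optimal on a compact frequency interval on which $2fd$ is never an integer. Indeed, $\tau_--\alpha-1/M$ is upper semicontinuous and negative there, so it is at most $-\eta$ for some $\eta>0$. Every pair in \eqref{eq:tauminus} has $\tau_{p,q}>\alpha+1/M-1/(2q)$, so an optimal one has $q<1/(2\eta)$.

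The resonances with $q=1$ are present at every input strength. They lie just below the frequencies $p/d$, as do the maxima found for cosine input in \cite{Deger10}. As $f$ increases to $1/d$, the rate $f(1-e^{-\lambda_0/f})$ of a single pulse per period approaches the bound \eqref{eq:crude}. At $f=1/d$ itself the whole range collapses to the single value $\nu_0$. Table~\ref{tab} evaluates \eqref{eq:main} for parameters used in \cite{Deger10}. At $fd=0.42$ the best input repeats at the seventh harmonic, because $3/7$ lies just above $0.42$.

\begin{table}[h]
\caption{Range \eqref{eq:main} of the mean rate for $d=80\,$ms and $\lambda_0=50\,$Hz, so that $\nu_0=10\,$Hz. The columns $q_0$ and $q$ give the number of pulses per period of an extremal input. A dash indicates that constant input is extremal.\label{tab}}
\begin{ruledtabular}
\begin{tabular}{ccccc}
$fd$ & $\bar\nu_{\min}$ [Hz] & $q_0$ & $\bar\nu_{\max}$ [Hz] & $q$\\
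\hline
0.42 & 5.25 & 1 & 10.99 & 7\\
0.50 & 6.25 & 1 & 10.00 & --\\
0.85 & 9.32 & 6 & 10.56 & 7\\
1.00 & 10.00 & -- & 10.00 & --\\
1.40 & 8.49 & 1 & 10.56 & 2
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion}

We have determined all mean rates that a PPD with fixed dead-time can produce from periodic input of given frequency and mean. In discrete time an extremal pattern is either uniform or can be deformed, at unchanged cost and rate, until a slot is empty. An empty slot leads to a problem of the same kind with fewer slots. Although an optimal input may break the symmetry of the grid, its rate is therefore always that of a perfectly regular pulse train. In continuous time this leaves only the choice of a harmonic, with constant input as the limiting case.

The two extremes behave differently. The worst harmonic depends on $fd$ alone. The best one depends on the input strength, since stronger input can afford more pulses and hence a finer rational approximation of $fd$. That modulation has no effect on the mean rate at integer $fd$ was known \cite{Deger10}. The half-integers form the only other family of frequencies at which no waveform can raise the rate, although there it can be lowered. The first of them, $f=1/(2d)$, is also the frequency near which \cite{Deger10} observed frequency doubling.

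For detectors, \eqref{eq:main} gives the exact uncertainty of the counting loss when the period and mean intensity of a source are known but its waveform is not. Equation \eqref{eq:slotmin} gives a best filling pattern of a storage ring for an ideal counter with non-extending dead-time. For neurons that are well described by a PPD, the bounds show how much of a change in firing rate can be due to the timing of a periodic input alone.

We have exhibited extremal inputs but have not classified all of them. The optimal pulses of Section~\ref{sec:pulse} become arbitrarily narrow as a resonance is approached, so a limit on peak rate or bandwidth poses a different problem, for which \eqref{eq:main} is only a bound. The case of random dead-time also remains open. Fact (A) does not refer to the form of the refractoriness, but fact (B) relies on components recovering in the order in which they fired.

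\end{document}
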